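# Inner envelopes: efficient estimation in growing dimensions or with heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

## Summary

The inner envelope estimator of Su & Cook (2012) is asymptotically at least as efficient as least squares when the errors are normal and the dimensions are fixed. We let the number of responses $r$, the number of predictors $p<r$ and the given inner envelope dimension $d$ grow with the sample size $n$. For normal errors and a bounded identifiability index, every linear contrast keeps its classical limit if $d^3=o(n)$ and $dr^4=o(n^3)$. The second condition is sharp. For nonnormal errors whose projections onto the inner envelope and its complement are independent, we obtain a finite-sample expansion without moment assumptions. In fixed dimensions, it extends the efficiency guarantee to all such errors with finite variance.

*Some key words:* Envelope model; Increasing dimension; Infinite variance; Permutation distribution; Reducing subspace.

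## 1. Introduction

We consider $n$ observations from the multivariate linear regression
$$Y_i=\alpha+\beta X_i+\varepsilon_i, \tag{1}$$
with responses $Y_i\in\mathbb R^r$ and fixed, centred predictors $X_i\in\mathbb R^p$. We assume that $p<r<n$, that $\beta$ has rank $p$ and that $S_X=n^{-1}\sum_iX_iX_i^T>0$. The errors are independent and identically distributed. Their covariance matrix, when it exists, is $\Sigma>0$.

Cook et al. (2010) used reducing subspaces of $\Sigma$ that contain $\mathrm{span}(\beta)$ to improve on the least squares estimator $\hat\beta_{\rm sm}$. Su & Cook (2012) used the largest reducing subspace contained in $\mathrm{span}(\beta)$, the inner envelope. Their Theorem 2 gives asymptotic normality of the resulting estimator under four moments. Their Theorem 3 gives its asymptotic variance for normal errors and shows that this is no larger than that of $\hat\beta_{\rm sm}$. Both theorems concern fixed dimensions.

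Ma et al. (2022) developed semiparametric estimators of the inner envelope, again in fixed dimensions. For ordinary envelopes, Su et al. (2016) let $r$ grow under sparsity, and Kwon & Zou (2023) let $p$ grow with $r$ fixed. General likelihood theory requires the squared number of parameters to be $o(n)$ (Portnoy, 1988; Andresen & Spokoiny, 2014), which here would mean $r=o(n^{1/4})$.

We strengthen both theorems of Su & Cook without changing their estimator. We (a) extend the normal-theory limit, under bounded identifiability, to the range $d^3=o(n)$, $dr^4=o(n^3)$, and show that the second condition is sharp; and (b) give a finite-sample version that needs independence of two error components but no moments. For bounded $d$, part (a) permits $p$ and $r$ of any order below $n^{3/4}$, so $\beta$ can have many more than $n$ elements.

Several ideas come from earlier work. Centring at realized covariance matrices is the device behind the robustness results of Anderson & Amemiya (1988) and Browne & Shapiro (1988). LePage & Podgórski (1996) used permutations for least squares without second moments. Koltchinskii & Lounici (2016) treated concentration and bias separately for sample eigenprojections.

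We write $P_A$ for the orthogonal projection onto a subspace $A$, or onto the span of a matrix $A$, and $Q_A=I-P_A$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\dagger$ denotes the Moore–Penrose inverse. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

## 2. Inner envelopes

Let $\mathcal S\subseteq\mathrm{span}(\beta)$ have dimension $d\ge1$. Let $\Gamma_1$, $\Gamma_0$ and $\Gamma_3$ be semi-orthogonal bases of $\mathcal S$, $\mathcal S^\perp$ and $\mathrm{span}(\beta)^\perp$. The subspace $\mathcal S$ reduces $\Sigma$ if
$$\Sigma=\Gamma_1\Omega_1\Gamma_1^T+\Gamma_0\Omega_0\Gamma_0^T. \tag{2}$$
The estimator $(\hat\beta,\hat\Sigma)$ maximizes the normal likelihood over all $(\beta',\Sigma')$ such that $\Sigma'$ has a $d$-dimensional reducing subspace $\mathcal S'$ with $\mathrm{rank}(Q_{\mathcal S'}\beta')\le p-d$. When $\beta'$ has rank $p$, this says that $\mathcal S'\subseteq\mathrm{span}(\beta')$. We take $d$ as given and study the global maximizer.

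The columns of the gradient matrix $H$ in Theorem 3 of Su & Cook (2012) span the space $\mathcal T$ of directions $(\dot\beta,\dot\Sigma)$ for which, for some $K\in\mathbb R^{(r-d)\times d}$,
$$\Gamma_0^T\dot\Sigma\Gamma_1=K\Omega_1-\Omega_0K,\qquad \Gamma_3^T\dot\beta\beta^\dagger\Gamma_1=\Gamma_3^T\Gamma_0K. \tag{3}$$
Let $J$ be the Fisher information per observation in the unrestricted normal model. Their asymptotic variance for $\mathrm{vec}(\hat\beta)$ is the leading $rp\times rp$ block $V=V(\Sigma)$ of $H(H^TJH)^\dagger H^T$. It satisfies $V\le V_{\rm sm}$, where $V_{\rm sm}=S_X^{-1}\otimes\Sigma$. The following explicit form will be useful.

**Proposition 1.** *Choose $\Gamma_1$ so that $\Omega_1=\mathrm{diag}(\lambda_1,\ldots,\lambda_d)$, and suppose that no $\lambda_j$ is an eigenvalue of $\Omega_0$. Let $\Phi=(\beta^\dagger\Gamma_1)\otimes\Gamma_3$, and let $D$ be block diagonal with blocks $\lambda_j\Gamma_3^T\Gamma_0\Omega_0(\Omega_0-\lambda_jI)^{-2}\Gamma_0^T\Gamma_3$. Then*
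$$V=V_{\rm sm}-V_{\rm sm}\Phi(\Phi^TV_{\rm sm}\Phi+D)^{-1}\Phi^TV_{\rm sm},\qquad \Phi^TV\Phi\le D.$$

All proofs are in the Appendix.

## 3. Distribution of the estimator

### 3·1. *Motivation*

An informal calculation suggests what to expect. Expand $\hat\beta$ in the standardized sample moments. The term of degree $j\ge2$ has Frobenius norm about $d^{1/2}(r/n)^{j/2}$, so even for $d=1$ the quadratic term exceeds $n^{-1/2}$ when $r\gg n^{1/2}$. A single contrast of these terms fluctuates very little, however, and only its mean matters. The means of the quadratic and cubic terms nearly cancel. That of the quartic term need not, and comparing $d^{1/2}(r/n)^2$ with $n^{-1/2}$ gives $dr^4=o(n^3)$.

### 3·2. *Definitions*

When the parameters change with $n$, we need to measure how well $\mathcal S$ is identified.

**Definition 1.** *Let $s_1\ge\cdots\ge s_p$ be the singular values of $\beta S_X^{1/2}$. For $\Sigma>0$ of the form (2), put*
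$$\tau^2=\min_{v\perp\mathcal S,\ \|v\|=1}\left[2\{(v^T\Sigma v)(v^T\Sigma^{-1}v)\}^{1/2}-2+\|Q_\beta v\|^2\right].$$
*The identifiability index is*
$$\kappa(\Sigma)=\frac{s_1}{\tau s_p}\left(1+\frac{\|\Sigma\|^{1/2}}{s_p}\right).$$

The quantity $\tau$ is a scale-free analogue of the distance to uncontrollability of Eising (1984).

**Proposition 2.** *We have $\tau\le1$, with equality if $d=p$. Moreover, $\kappa(\Sigma)<\infty$ if and only if $\mathcal S$ is the inner envelope.*

Thus finiteness of $\kappa$ adds nothing to the usual model. No gap between the spectra of $\Omega_1$ and $\Omega_0$ is required, and no bound on $\|\Sigma^{-1}\|$. Nor need $\tau$ decrease as $p$ grows. For example, it is bounded away from zero if $r-d=2(p-d)$, $\Omega_0=\mathrm{diag}(I,4I)$ and $Q_{\mathcal S}\beta$ has the same span as $\Gamma_0(I,I)^T$.

**Definition 2.** *The estimator has the classical limit if it exists uniquely with probability tending to one and, for every sequence of nonzero $a\in\mathbb R^{rp}$ with $a^TVa/a^TV_{\rm sm}a\to\sigma^2$,*
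$$\frac{n^{1/2}a^T\mathrm{vec}(\hat\beta-\beta)}{(a^TV_{\rm sm}a)^{1/2}}\to N(0,\sigma^2) \tag{4}$$
*in distribution.*

Since $\sigma^2\le1$, this includes the efficiency comparison with least squares.

### 3·3. *Distributions without normality*

Let $S_1$ and $S_0$ be the sample covariance matrices, with divisor $n$, of the vectors $\Gamma_1^T\varepsilon_i$ and $\Gamma_0^T\varepsilon_i$. Put
$$\Sigma_n=\Gamma_1S_1\Gamma_1^T+\Gamma_0S_0\Gamma_0^T.$$
This matrix has the form (2) even if $\Sigma$ does not exist. Let $\mathcal F$ be generated by the two unordered samples $\{\Gamma_1^T\varepsilon_i\}$ and $\{\Gamma_0^T\varepsilon_i\}$. Let $p_{ii}=X_i^TS_X^{-1}X_i/n$, let $q_{ii}$ be the corresponding leverages of the centred vectors $\Gamma_1^T\varepsilon_i$, and put $\omega=\sum_i(p_{ii}^2+q_{ii}^2)$.

The condition that motivates inner envelopes, (6b) of Su & Cook (2012), is that
$$\Gamma_1^T\varepsilon\ \text{ and }\ \Gamma_0^T\varepsilon\ \text{ are independent.} \tag{5}$$

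**Theorem 1.** *Assume (5) and $pr\le n$. Condition on $\mathcal F$, and suppose that $\Sigma_n>0$ and $\kappa=\kappa(\Sigma_n)<\infty$. Evaluate $V$ and $V_{\rm sm}$ at $\Sigma_n$. There are random vectors $L$ and $R$ such that, with conditional probability at least $1-C\kappa^2pr/n$, the estimator exists uniquely and*
$$(n-1)^{1/2}V_{\rm sm}^{-1/2}\mathrm{vec}(\hat\beta-\beta)=L+R.$$
*Their conditional moments satisfy:*

(i) $E(L)=0$ *and* $\mathrm{var}(L)=V_{\rm sm}^{-1/2}VV_{\rm sm}^{-1/2}\le I$;

(ii) $E\|R\|\le C\kappa pr/n^{1/2}$;

(iii) $\mathrm{var}(R)\le C\kappa^2r\omega I$ *and* $\|E(R)\|\le C\kappa^3\{(r\omega)^{1/2}+(pr)^2/n^{3/2}\}$.

*Under the same standardization, $\hat\beta_{\rm sm}$ has conditional mean zero and variance $I$.*

The normal-theory variance is therefore exact for the leading term under any error distribution satisfying (5).

**Corollary 1.** *Assume (5), that $\Sigma$ exists and that $\kappa(\Sigma)=O(1)$. Suppose that $pr=o(n^{3/4})$, and that $r\omega$ and $\|\Sigma^{-1/2}\Sigma_n\Sigma^{-1/2}-I\|$ tend to zero in probability. Suppose also that the squares of the standardized linear combinations of $\varepsilon$ are uniformly integrable, over all combinations and all $n$. Then $\hat\beta$ has the classical limit.*

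*Given (5) and bounded $\kappa(\Sigma)$, the other conditions hold in either of the following cases:*

(a) *the dimensions and error distribution are fixed, $E\|\varepsilon\|^2<\infty$ and $\max_ip_{ii}\to0$;*

(b) *$p$ is bounded, $r=o(n^{3/4})$, $\Sigma^{-1/2}\varepsilon$ is uniformly sub-Gaussian and $\sum_ip_{ii}^2=O(n^{-1})$.*

Without independence, a mixed moment still gives asymptotic normality.

**Corollary 2.** *Let $\beta$ and the error distribution be fixed, with finite covariance $\Sigma$ and inner envelope $\mathcal S$. Suppose that $S_X\to\Sigma_X>0$, $\max_ip_{ii}\to0$ and $E(\|\Gamma_1^T\varepsilon\|^2\|\Gamma_0^T\varepsilon\|^2)<\infty$. Then $n^{1/2}(\hat\beta-\beta,\hat\Sigma-\Sigma_n)$ is asymptotically normal with mean zero. Under four moments, $\Sigma_n$ can be replaced by $\Sigma$.*

The last sentence recovers Theorem 2 of Su & Cook (2012).

### 3·4. *Asymptotic distributions with normality*

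For normal errors, $p$ disappears from the growth conditions and no leverage condition is needed.

**Theorem 2.** *Suppose that the errors are normal, that (2) holds and that $\kappa(\Sigma)=O(1)$. If*
$$d^3=o(n),\qquad dr^4=o(n^3), \tag{6}$$
*then $\hat\beta$ has the classical limit.*

The next result identifies the bias at the boundary.

**Theorem 3.** *Let the errors be normal, with $p=d$, $\Sigma=I_r$ and $S_X=\beta^T\beta=I_d$. Then $\kappa=2$ and $V=V_{\rm sm}=I$. If $d=o(r)$, $dr=o(n)$ and $d^{1/2}r^2/n^{3/2}\to\theta\in(0,\infty)$, then*
$$(n/d)^{1/2}\,\mathrm{tr}\{\beta^T(\hat\beta-\beta)\}\to N(-\theta,1)$$
*in distribution. The same statistic for $\hat\beta_{\rm sm}$ is exactly $N(0,1)$.*

For every sequence $d$ with $d^3=o(n)$, the choice $r\sim(\theta^2n^3/d)^{1/4}$ meets these conditions. Hence $dr^4=o(n^3)$ cannot be weakened to $dr^4=O(n^3)$: both the classical limit and the comparison with least squares would fail. The exponent in Corollary 1(b) is also sharp. We do not know whether $d^3=o(n)$ is necessary, or whether the growth conditions in Corollary 1 are sharp for unbounded $p$.

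## 4. An example with infinite variance

With heavy tails, an inner envelope can improve the rate of convergence.

**Proposition 3.** *Let $\beta$ and the error distribution be fixed, let $S_X\to\Sigma_X>0$, and assume (5). Suppose that $\Gamma_1^T\varepsilon$ has a finite positive definite covariance matrix, and that $\Gamma_0^T\varepsilon$ is multivariate $t$ with $\gamma\in(1,2)$ degrees of freedom and any positive definite scale matrix. Then*
$$\Gamma_3^T(\hat\beta-\beta)\beta^\dagger\Gamma_1=O_p(n^{-1/\gamma}+n^{2/\gamma-2}).$$
*For least squares, the conditional standard deviations of these $d(r-p)$ contrasts have exact order $n^{1/\gamma-1}$ in probability.*

For $\gamma=3/2$, the two rates are $n^{-2/3}$ and $n^{-1/3}$.

## Appendix

### *The likelihood equations*

By transforming $X$, we assume throughout that $S_X=I$. In this subsection, $\Sigma$ is any reference matrix of the form (2) with $\kappa<\infty$; it need not be the error covariance. Put $\chi=s_1/s_p$ and $\rho=\|\Sigma\|^{1/2}/s_p$, so that $\kappa=\chi(1+\rho)/\tau\ge1$. Choose a semi-orthogonal $A\in\mathbb R^{p\times d}$ with $\beta A=\Gamma_1\eta$. The singular values of $\eta$ lie in $[s_p,s_1]$.

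Represent a candidate parameter by $u=(\delta,\Delta)$, where
$$\beta'=\beta+\Sigma^{1/2}\delta,\qquad\Sigma'=\Sigma^{1/2}(I+\Delta)\Sigma^{1/2}.$$
Write $\Delta_{ij}=\Gamma_i^T\Delta\Gamma_j$. The Fisher norm is given by $|u|^2=\|\delta\|_F^2+\|\Delta\|_F^2/2$, and we also use $|\cdot|$ for Euclidean norms on products of such spaces.

Let $\|M\|_{(d)}^2$ be the sum of the $d$ largest squared singular values of $M$; for a pair of matrices, add the two norms. If $G$ has $d$ columns, then $\|MG\|_F\le\|M\|_{(d)}\|G\|$.

Let $\mathcal A$ consist of the pairs $(h_1A^T,\Gamma_0h_2\Gamma_1^T+\Gamma_1h_2^T\Gamma_0^T)$, which we identify isometrically with $(h_1,h_2)$. The projection of $u$ onto $\mathcal A$ is $u_{\mathcal A}=(\delta A,\Delta_{01})$. For $K\in\mathbb R^{(r-d)\times d}$ and $W\in\mathbb R^{p\times d}$, put
$$k=\Omega_0^{-1/2}K\Omega_1^{1/2},\quad\tilde k=\Omega_0^{1/2}K\Omega_1^{-1/2},\quad h=\big(\Sigma^{-1/2}(\Gamma_0K\eta-\beta W),\ k-\tilde k\big).$$
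These $h$ form a subspace $\mathcal H$ of $\mathcal A$. By (3), $\mathcal T=\mathcal H\oplus\mathcal A^\perp$ in the present coordinates.

Part (ii) of the first lemma is a perturbation bound in the manner of Davis & Kahan (1970).

**Lemma A1.** (i) *The matrices $k,\tilde k,W$ are linear functions of $h$, with Frobenius norms at most $C\kappa|h|$.*

(ii) *If $u$ belongs to the model and $\kappa\|u\|_{(d)}\le c$, then some $h\in\mathcal H$ satisfies*
$$u_{\mathcal A}-h=q(u,h):=(-\delta W,\ k\Delta_{11}-\Delta_{00}\tilde k+k\Delta_{10}\tilde k), \tag{A1}$$
*with $\|k\|_F+\|\tilde k\|_F+\|W\|_F\le C\kappa\|u\|_{(d)}$. Conversely, (A1) and $I+\Delta>0$ imply that $u$ belongs to the model.*

*Proof.* For $v\perp\mathcal S$ and $\lambda>0$, put $v_\pm=(\Sigma/\lambda)^{\pm1/2}v$. The arithmetic-geometric mean inequality and $v_+^Tv_-=\|v\|^2$ give
$$\tau^2\|v\|^2\le\|v_+-v_-\|^2+\|Q_\beta v\|^2,\qquad \|v_+\|^2+\|v_-\|^2=\|v_+-v_-\|^2+2\|v\|^2. \tag{A2}$$

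For (i), take $\Omega_1$ diagonal and apply (A2) to the columns of $\Gamma_0K$, with $\lambda$ the corresponding diagonal entry. Since $\|Q_\beta\Gamma_0K\|_F\le\rho\|h_1\|_F$, the Frobenius norms of $K,k,\tilde k$ are at most $C(1+\rho)|h|/\tau$. Also $\|W\|_F\le\chi\|K\|_F+\rho\|h_1\|_F$. This proves (i).

For (ii), direct substitution shows that (A1) is equivalent to
$$\beta'(A+W)=(\Gamma_1+\Gamma_0K)\eta,\qquad(\Gamma_0^T-K\Gamma_1^T)\Sigma'(\Gamma_1+\Gamma_0K)=0. \tag{A3}$$
These equations imply that $\mathrm{span}(\Gamma_1+\Gamma_0K)$ lies in $\mathrm{span}(\beta')$ and reduces $\Sigma'$. This proves the converse.

Now let $u$ belong to the model, with $\kappa\|u\|_{(d)}\le c$. The least singular value of $\beta'$ is at least $s_p/2$. There is a semi-orthogonal $G\in\mathbb R^{r\times d}$ with $G=\beta'\beta'^\dagger G$ and $\Sigma'G=G\Lambda$, where $\Lambda$ is diagonal. Hence $\|Q_\beta G\|_F\le2\rho\|\delta\|_{(d)}$.

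Put $G_\pm=\Sigma^{\pm1/2}G\Lambda^{\mp1/2}$. Then $G_-=(I+\Delta)G_+$ and $G_+^TG_-=I$. The singular values of $G_\pm$ therefore lie in $[3/4,4/3]$, and $\|G_--G_+\|_F\le2\|\Delta\|_{(d)}$. Applying (A2) to the columns of $Q_{\mathcal S}G$ gives
$$\|\Gamma_0^TG_\pm\|_F\le C(1+\rho)\|u\|_{(d)}/\tau.$$
Consequently $\|(\Gamma_1^TG_\pm)^{-1}\|\le2$. Define $K=\Gamma_0^TG(\Gamma_1^TG)^{-1}$. Then
$$k=\Gamma_0^TG_-(\Gamma_1^TG_-)^{-1},\qquad\tilde k=\Gamma_0^TG_+(\Gamma_1^TG_+)^{-1},\qquad\|K\|_F^2=\mathrm{tr}(k^T\tilde k),$$
so all three matrices obey the preceding bound. The second equation of (A3) holds. The first has a solution with $\|W\|_F\le2\chi\|K\|_F+2\rho\|\delta\|_{(d)}$. □

Let $S_\varepsilon$ be the sample covariance matrix of the errors. The likelihood depends on the data through
$$Z=(Z_1,Z_2)=\big(\Sigma^{-1/2}(\hat\beta_{\rm sm}-\beta),\ \Sigma^{-1/2}S_\varepsilon\Sigma^{-1/2}-I\big).$$
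Our unknown will be $x=(v,h,\mu)$. Here $v=(\delta,v_2)$ with $v_2=\Delta+\delta\delta^T$, while $h\in\mathcal H$ and $\mu=(\mu_1,\mu_2)\in\mathcal A$. Let $[x]$ be the largest spectral norm among
$$\delta,\quad v_2,\quad\mu_1,\quad\mu_2,\quad k/\kappa,\quad\tilde k/\kappa,\quad W/\kappa. \tag{A4}$$
Each of these matrices is linear in $x$, with Frobenius norm at most $C|x|$. Put $\mathcal LZ=(P_{\mathcal T}Z,P_{\mathcal H}Z,Q_{\mathcal T}Z)$.

**Lemma A2.** *There are a polynomial map $N$, not depending on $Z$, and an absolute constant $c_0>0$ with the following properties.*

(i) *The map $N$ is a sum of at most $C$ terms $\kappa^{j-1}L_0(M_1\cdots M_j)$ with $2\le j\le C$. Here $L_0$ is linear and $|L_0(M)|\le C\|M\|_F$. Each $M_i$ is a matrix from (A4), possibly transposed and multiplied by fixed matrices of spectral norm at most one. In each term, some $M_i$ has rank at most $d$.*

(ii) *If $\kappa\|Z\|_{(d)}\le c$, the estimator exists uniquely. Its value of $v$ is the first component of the unique solution with $[x]\le c_0/\kappa$ of*
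$$x=\mathcal LZ+N(x). \tag{A5}$$

*Proof.* After maximization over the intercept, $-2/n$ times the loglikelihood is a constant plus
$$\ell(u)=\log\det(I+\Delta)+\mathrm{tr}\{(I+\Delta)^{-1}(I+Z_2-Z_1\delta^T-\delta Z_1^T+\delta\delta^T)\}.$$
Suppose that $\kappa\|Z\|_{(d)}\le c$. The unrestricted minimizer is $u_{\rm sm}=(Z_1,M-I)$, where $M=I+Z_2-Z_1Z_1^T$ and $\|M-I\|\le1/4$. If $m_j$ are the eigenvalues of $(I+\Delta)^{-1}M$, then
$$\ell(u)-\ell(u_{\rm sm})=\sum_j(m_j-1-\log m_j)+\|(I+\Delta)^{-1/2}(Z_1-\delta)\|_F^2.$$
This is at least $c\min(|u-u_{\rm sm}|^2,1)$. It is at most $C|u-u_{\rm sm}|^2$ when $|u-u_{\rm sm}|\le1/4$.

The point $u_{\rm sm}-(u_{\rm sm})_{\mathcal A}$ satisfies (A1) with $h=0$, and its distance from $u_{\rm sm}$ is at most $C\|Z\|_{(d)}$. Every model point with no larger value of $\ell$ therefore satisfies
$$|u-u_{\rm sm}|\le C\|Z\|_{(d)}. \tag{A6}$$
The model is closed in this ball, by compactness of the Grassmann manifold, so a minimizer exists.

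By Lemma A1, any minimizer, together with its $h$, minimizes $\ell$ subject to (A1). The derivative of that constraint in $u_{\mathcal A}$ is within $1/2$ of the identity. There is therefore a multiplier $\mu$ for which $\ell/2+\langle\mu,u_{\mathcal A}-h-q\rangle$ is stationary.

Put $e=(e_1,e_2)=Z-v$ and $\Psi=(\Gamma_0-\Gamma_1k^T)\mu_2(\Gamma_1+\Gamma_0\tilde k)^T$. Differentiation in $u$ gives
$$\begin{aligned}e_1&=(I+\Delta)\mu_1(A+W)^T,\\ e_2&=(I+\Delta)(\Psi+\Psi^T)(I+\Delta)+e_1\delta^T+\delta e_1^T.\end{aligned}$$
After substituting $\Delta=v_2-\delta\delta^T$, these expressions define a polynomial $e(x)$. It is linear in $\mu$, and its first-degree part is $\mu$. The stationarity conditions and the constraint become
$$\begin{aligned}v+\mu&=Z-\{e(x)-\mu\},\\ v_{\mathcal A}-h&=q+(0,\Gamma_0^T\delta\delta^T\Gamma_1),\\ P_{\mathcal H}\mu&=-\nabla_h\langle\mu,q\rangle.\end{aligned} \tag{A7}$$

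The linear map on the left has an inverse of norm at most $C$. Indeed, for right-hand sides $(a_1,a_2,a_3)$, the solution is $h=P_{\mathcal H}(a_1-a_2)-a_3$, $\mu=(a_1)_{\mathcal A}-h-a_2$ and $v=a_1-\mu$. Applying this inverse gives (A5).

The gradient in (A7) is the adjoint of $h\mapsto(k,\tilde k,W)$, which has norm at most $C\kappa$, applied to
$$\big(\mu_2(\Delta_{11}+\Delta_{10}\tilde k)^T,\ -(\Delta_{00}-k\Delta_{10})^T\mu_2,\ -\delta^T\mu_1\big).$$
Property (i) can now be read from the displayed formulae. It implies that, whenever $[x],[x']\le y\le1/\kappa$,
$$|N(x)|\le C\kappa d^{1/2}y^2,\qquad|N(x)-N(x')|\le C\kappa y|x-x'|. \tag{A8}$$
Thus (A5) has at most one solution with $[x]\le c_0/\kappa$.

At any minimizer, stationarity and (A6) give $|\mu|\le|\nabla\ell|\le C\|Z\|_{(d)}$. With Lemma A1(ii), this yields $[x]\le C\|Z\|_{(d)}\le c_0/\kappa$. Since $v$ determines $u$, the minimizer is unique. □

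Write $N_j$ for the part of $N$ of degree $j$, and now take the reference matrix to be $\Sigma_n$. Let $U_X$ have rows $n^{-1/2}X_i^T$, and let $U_j$ have rows $n^{-1/2}(\varepsilon_i-\bar\varepsilon)^T\Gamma_jS_j^{-1/2}$ for $j=0,1$. These three matrices have centred orthonormal columns. The diagonal blocks of $Z_2$ vanish, and the other coordinates of $Z$ are
$$U_1^TU_X,\qquad U_0^TU_X,\qquad U_0^TU_1.$$
Let $P_0$ be the projection onto these coordinates.

**Lemma A3.** *Suppose that, under a conditional distribution that fixes $\Sigma_n$, the matrices $U_1$ and $U_0$ are independent and each has exchangeable rows. Then*
$$E(Z)=0,\qquad\mathrm{var}(Z)=P_0/(n-1),\qquad|E\{N_2(\mathcal LZ)\}|\le C\kappa d^{3/2}/n.$$

*Proof.* Exchangeable rows $w_i$ of a centred semi-orthogonal matrix satisfy $E(w_i)=0$, $E(w_iw_i^T)=I/n$ and $E(w_iw_j^T)=-I/\{n(n-1)\}$ for $i\ne j$. The first two assertions follow.

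The range of $Q_{\mathcal T}$ lies in that of $P_0$, so $Q_{\mathcal T}Z$ and $P_{\mathcal T}Z$ are uncorrelated. The quadratic terms in the first and third equations of (A7) are bilinear in $\mu$ and $(v,h)$. They therefore have mean zero at $x=\mathcal LZ$.

At that point the diagonal blocks of $v_2$ vanish, so the quadratic term in the second equation is $(-\delta W,\Gamma_0^T\delta\delta^T\Gamma_1)$. The matrix $\delta Q_A=Z_1Q_A$ is uncorrelated with $Z_{\mathcal A}$, and its $\Gamma_0$ and $\Gamma_1$ components are uncorrelated. We may thus replace $\delta$ by $\delta AA^T$ in computing the mean. For $\|M\|_F\le1$,
$$|E\,\mathrm{tr}(M^T\delta AA^TW)|\le\{E\|M^T\delta A\|_F^2\,E\|A^TW\|_F^2\}^{1/2}\le C(d/n)^{1/2}(\kappa^2d^2/n)^{1/2}.$$
The other component is bounded in the same way, with the $d\times d$ matrix $A^T\delta^T\Gamma_1$ in place of $A^TW$. □

### *Proofs*

*Proof of Proposition 1.* The matrix $H(H^TJH)^\dagger H^T$ is the variance of an $N(0,J^{-1})$ vector conditioned to lie in $\mathcal T$. The first equation of (3) determines the $j$th column of $K$ as $(\lambda_jI-\Omega_0)^{-1}$ times the $j$th column of $\Gamma_0^T\dot\Sigma\Gamma_1$. Before conditioning, the latter columns are independent of each other and of $\dot\beta$, with variances $\lambda_j\Omega_0$. The second equation of (3) therefore equates $\Phi^T\mathrm{vec}(\dot\beta)$ to an independent $N(0,D)$ vector. Normal conditioning gives the formula for $V$, and $\Phi^TV\Phi=\{(\Phi^TV_{\rm sm}\Phi)^{-1}+D^{-1}\}^{-1}\le D$. □

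*Proof of Proposition 2.* For a unit vector $v$, we have $(v^T\Sigma v)(v^T\Sigma^{-1}v)\ge1$, with equality exactly at eigenvectors. This gives the first assertion. It also shows that $\tau=0$ exactly when $\mathrm{span}(\beta)\cap\mathcal S^\perp$ contains an eigenvector, which is exactly when $\mathcal S$ can be enlarged. □

*Proof of Theorem 1.* All expectations are conditional on $\mathcal F$. By (5), the rows of $U_1$ and $U_0$ are in independent uniformly random orders, so Lemma A3 applies. Let $L$ be $(n-1)^{1/2}$ times the vectorized $\delta$ component of $P_{\mathcal T}Z$. Its variance is the leading block of $P_{\mathcal T}$. This proves (i), and Lemma A3 also gives the assertion about least squares.

We next establish two permutation bounds, using exchangeable pairs (Stein, 1986) and a coupling like that of Bolthausen (1984). Permuting the rows of $U_X$ independently does not change the law of $Z$, so we treat all three matrices as randomly permuted.

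Let $a_X,a_1,a_0$ be the sums of the norms of their first two rows, and put $\xi=a_Xa_1+a_Xa_0+a_1a_0$. These three sums are independent, and all rows have norm at most one. Hence
$$E\xi^2\le Cpr/n^2,\qquad E\xi^4\le Cr\omega/n^2.$$
Also $E|Z|^2\le Cpr/n$ and $p^2/n\le\omega\le2p$.

Let $\Delta Z$ be the change caused by swapping the first two rows of one matrix, chosen at random from the three. Then $|\Delta Z|\le\xi$, and $(Z,Z+\Delta Z)$ is exchangeable. Its law would be the same for any other pair of rows. Averaging over pairs gives
$$E(\Delta Z\mid Z)=-\lambda Z,\qquad\mathrm{var}(\Delta Z)=2\lambda\,\mathrm{var}(Z)\le Cn^{-2}I,$$
where $\lambda=4/\{3(n-1)\}$.

The first bound is that, if $\nabla f(0)=0$ and the Hessian of $f$ has norm at most $b$ everywhere, then
$$\mathrm{var}\{f(Z)\}\le Cb^2r\omega/n. \tag{A9}$$
The walk on permutations that applies a uniformly chosen transposition has spectral gap $2/(n-1)$ (Diaconis & Shahshahani, 1981). Tensorizing its Poincaré inequality gives
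$$\mathrm{var}\{f(Z)\}\le CnE\{f(Z+\Delta Z)-f(Z)\}^2.$$

Independently in each matrix, swap row 2 with a uniform row in $\{2,\ldots,n\}$, and then row 1 with a uniform row in $\{1,\ldots,n\}$. The resulting orders are uniform and independent of the original first two rows. The resulting statistic $Z^\circ$ thus has the law of $Z$ and is independent of $\Delta Z$. Each of the six swaps acts on uniform orders, so $E|Z-Z^\circ|^4\le CE\xi^4$. Now
$$|f(Z+\Delta Z)-f(Z)-\langle\nabla f(Z^\circ),\Delta Z\rangle|\le b|\Delta Z|(|Z-Z^\circ|+|\Delta Z|).$$
It follows that $\mathrm{var}\{f(Z)\}\le Cb^2(n^{-1}E|Z|^2+nE\xi^4)$, which proves (A9). Taking $f=|Z|^2$ gives $E|Z|^4\le C\{(pr/n)^2+r\omega/n\}$.

The second bound is that, for a symmetric trilinear form $T$ of norm at most $b$,
$$|E\,T(Z,Z,Z)|\le Cbr(p\omega)^{1/2}/n. \tag{A10}$$
Exchangeability gives $E\,T(\Delta Z,\Delta Z,\Delta Z)=0$. Expanding the expectation of $T$ at $Z+\Delta Z$ then gives
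$$\lambda E\,T(Z,Z,Z)=E\,T(Z,\Delta Z,\Delta Z).$$
Given the first two rows of each matrix, a cross-product with rows $w_i,w_i'$ has mean
$$w_1w_1'^T+w_2w_2'^T+(w_1+w_2)(w_1'+w_2')^T/(n-2).$$
The conditional mean of $Z$ therefore has norm at most $2\xi$. The left side of (A10) is at most $CbnE\xi^3$, and the Cauchy–Schwarz inequality proves (A10).

It remains to construct $R$. The bounds (A8) hold for complex arguments. Iteration of (A5) gives a holomorphic solution $x(Z)$ on the complex ball $|Z|<c/\kappa$, with $|x(Z)|\le C|Z|$. By Cauchy's estimates, its derivatives of orders $j\le4$ have norms at most $C\kappa^{j-1}$ on the ball of half that radius.

For real $Z$, multiply $x(Z)-\mathcal LZ$ by a fixed smooth function of $\kappa^2|Z|^2$ that vanishes outside this smaller ball and equals one near zero. The resulting map $g$ satisfies $\|D^2g\|\le C\kappa$ and, for all real $Z$,
$$|g(Z)|\le C\kappa|Z|^2,\qquad|g(Z)-N_2(\mathcal LZ)-x_3(Z)|\le C\kappa^3|Z|^4.$$
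Here $x_3$ is the cubic Taylor term, whose trilinear form has norm at most $C\kappa^2$.

Let $R$ be $(n-1)^{1/2}$ times the vectorized $\delta$ component of $g(Z)$. Lemma A2 and Markov's inequality give the expansion with the stated probability. The bound on $|g|$ gives (ii), and (A9) gives the variance bound in (iii). By Lemma A3 and (A10),
$$\|E(R)\|\le C\kappa^3n^{1/2}\left\{\frac{d^{3/2}}n+\frac{r(p\omega)^{1/2}}n+\frac{(pr)^2}{n^2}+\frac{r\omega}n\right\}.$$
Since $pr\le n$ and $p^2/n\le\omega\le2p$, this completes (iii). □

*Proof of Corollary 1.* Let $t=\|\Sigma^{-1/2}\Sigma_n\Sigma^{-1/2}-I\|$. For $t<1$, Definition 1 gives
$$\tau^2(\Sigma_n)+2\ge\{(1-t)/(1+t)\}^{1/2}\{\tau^2(\Sigma)+2\}.$$
Thus $\kappa(\Sigma_n)\le2\kappa(\Sigma)$ with probability tending to one. By Theorem 1(iii), the contribution of $R$ to (4) is $o_p(1)$.

In unstandardized coordinates, the linear term is $\Pi_n\tilde Z$. Here $\tilde Z=(\hat\beta_{\rm sm}-\beta,S_\varepsilon-\Sigma_n)$, and $\Pi_n$ is the projection onto the space (3) in the Fisher inner product, both evaluated at $\Sigma_n$. Let $\Pi$ be its counterpart at $\Sigma$.

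Replacing $K\Omega_1-\Omega_0K$ by $KS_1-S_0K$ maps one tangent space onto the other. By Lemma A1(i), it moves a unit vector by at most $t(\|k\|_F+\|\tilde k\|_F)=O(t)$. The two norms agree up to a factor $1+O(t)$, so $\|\Pi_n-\Pi\|=O(t)$. This difference is a function of $\Sigma_n$. The conditional variance in Lemma A3 therefore shows that replacing $\Pi_n$ by $\Pi$ changes (4) by $o_p(1)$.

Put $z_i=\Sigma^{-1/2}\{\varepsilon_i-E(\varepsilon_i)\}$ and $z_{ji}=\Gamma_j^Tz_i$. The statistic is now
$$n^{-1/2}\sum_i(z_i^TM_1X_i+z_{0i}^TM_2z_{1i})+o_p(1), \tag{A11}$$
where $M_1,M_2$ are nonrandom and $\|M_1\|_F^2+\|M_2\|_F^2=a^TVa/a^TV_{\rm sm}a$. We have omitted $n^{1/2}\bar z_0^TM_2\bar z_1$, whose second moment is at most $1/n$. The two sums are uncorrelated, and their total variance tends to $\sigma^2$.

The first sum satisfies Lindeberg's condition by uniform integrability and $\max_ip_{ii}\le\omega^{1/2}$. For the second, $\|M_2z_{1i}\|^2$ is uniformly integrable, being a combination of squared standardized projections with nonnegative weights totalling at most one. Conditioning on $z_{1i}$ then shows that $(z_{0i}^TM_2z_{1i})^2$ is uniformly integrable. The Lindeberg–Feller theorem gives (4).

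In case (a), use the law of large numbers and $\max_i\|\varepsilon_i\|^2/n\to0$ in probability. In case (b), $\omega=O_p(n^{-1})$, and the covariance bound for sub-Gaussian samples gives $t=O_p\{(r/n)^{1/2}\}$ (Vershynin, 2012, Theorem 5.39). □

*Proof of Corollary 2.* We have $\Sigma_n\to\Sigma$ in probability. The Lindeberg–Feller theorem shows that $n^{1/2}\tilde Z$ is asymptotically normal with mean zero. Proposition 2 and Lemma A2, which do not use (5), give
$$(\hat\beta-\beta,\hat\Sigma-\Sigma_n)=\Pi_n\tilde Z+O_p(n^{-1}).$$
As in the preceding proof, $\Pi_n$ converges in probability to a fixed projection. Under four moments, $n^{1/2}(\tilde Z,\Sigma_n-\Sigma)$ is jointly asymptotically normal. □

*Proof of Theorem 2.* Put $y^2=(r+n^{1/4})/n$. Since $(dr)^4=d^3\,dr^4$, conditions (6) imply
$$d^{1/2}y\to0,\qquad d^{1/2}y^4+d^{3/2}/n=o(n^{-1/2}).$$
As in Corollary 1, $t=O_p(y)$, so $\kappa(\Sigma_n)\le2\kappa(\Sigma)$ with probability tending to one. Condition on such a value of $\Sigma_n$ and use it as the reference matrix. Constants may now depend on the bound for $\kappa$.

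By normality, $U_1$ and $U_0$ are independent uniform orthonormal frames in the space of centred $n$-vectors, so Lemma A3 applies. If $f$ is a $b$-Lipschitz real function of these frames in the Frobenius metric, then
$$\mathrm{pr}(|f-Ef|>s)\le2\exp(-cns^2/b^2). \tag{A12}$$
This is the concentration inequality on products of special orthogonal groups (Meckes, 2019, Theorem 5.17).

If instead $f$ is matrix valued, with at most $r$ rows and columns, a union bound over $1/4$-nets of two unit spheres gives
$$\|f-Ef\|\le Cby \tag{A13}$$
outside an event of probability at most $2\exp(-n^{1/4})$. Since $Z$ is $C$-Lipschitz and centred, $\|Z_1\|$, $\|Z_2\|$ and $[\mathcal LZ]$ are all at most $C_1y$ outside an event of probability $C\exp(-n^{1/4})$.

Define $\tilde N$ by clipping the singular values of each factor in Lemma A2(i) at $2C_1y$. Clipping is the Frobenius projection onto a convex set, so it is 1-Lipschitz, and it does not increase rank. Thus $\tilde N$ is globally $Cy$-Lipschitz and $|\tilde N|\le Cd^{1/2}y^2$. For large $n$, the equation
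$$\nu=\tilde N(\mathcal LZ+\nu)$$
has a unique solution $\nu(Z)$. It is $Cy$-Lipschitz in $Z$, and $|\nu|\le Cd^{1/2}y^2=o(y)$. By (A12), every unit contrast of $\nu$ has variance at most $Cy^2/n=o(n^{-1})$.

We next bound $m=|E\nu|$. By (A13), $[\nu]\le C(m+y^2)$ outside another event of probability $C\exp(-n^{1/4})$. Work outside both exceptional events, and write $x_1=\mathcal LZ$. Then $[x_1+\nu]\le2C_1y$, so clipping is inactive. Also $\|Z\|_{(d)}\le Cd^{1/2}y\to0$. By Lemma A2, $x_1+\nu$ gives the estimator.

Let $B$ be the symmetric bilinear map associated with $N_2$. It satisfies $|B(x,x')|\le C[x]|x'|$. Expanding $\nu=N(x_1+\nu)$ and using Lemma A2(i), we obtain
$$\nu=N_2(x_1)+2B(x_1,\nu)+B(\nu,\nu)+N_3(x_1)+O(d^{1/2}y^4).$$
In particular, $|\nu-N_2(x_1)|\le Cd^{1/2}y^3$, and hence $[N_2(x_1)]\le C(m+y^2)$. Substituting back gives
$$|\nu-N_2(x_1)-x_3(Z)|\le Cd^{1/2}y^2(m+y^2), \tag{A14}$$
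where $x_3(Z)=2B\{x_1,N_2(x_1)\}+N_3(x_1)$ is homogeneous of degree three.

Let $Z'$ be obtained from $Z$ by replacing $U_0^TU_1$ with $U_0^T(I-U_XU_X^T)U_1$. The transformation
$$(U_1,U_0)\mapsto\big(-U_1,\ (I-2U_XU_X^T)U_0\big)$$
preserves the law of the frames and changes $Z'$ to $-Z'$. Hence $E\{x_3(Z')\}=0$. Outside the exceptional events, $|Z-Z'|\le Cd^{1/2}y^2$, and therefore
$$|x_3(Z)-x_3(Z')|\le C\{[N_2(x_1)]+y^2\}|Z-Z'|\le Cd^{1/2}y^2(m+y^2).$$

All quantities in (A14), and $x_3(Z')$, are bounded by a fixed power of $n$. The exceptional events thus contribute $o(n^{-1})$ to their expectations. Taking expectations and using Lemma A3 gives
$$m\le Cd^{3/2}/n+Cd^{1/2}y^4+Cd^{1/2}y^2m+o(n^{-1}).$$
Thus $m=o(n^{-1/2})$, and $\nu$ contributes $o_p(1)$ to (4).

The reduction of the linear term to (A11) is unchanged. Given the $z_{1i}$, the sum in (A11) is normal with variance
$$n^{-1}\sum_i\|\Gamma_0^TM_1X_i+M_2z_{1i}\|^2=\|\Gamma_0^TM_1\|_F^2+\|M_2\|_F^2+o_p(1).$$
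Its conditional mean is exactly $N(0,\|\Gamma_1^TM_1\|_F^2)$. This proves (4). □

*Proof of Theorem 3.* Here $\tau=s_1=s_p=1$, and (3) leaves $\dot\beta$ unrestricted. This gives the values of $\kappa$ and $V$.

Put $y^2=r/n$ and $b=\hat\beta_{\rm sm}$. Let $M=I+E$ be the residual covariance matrix. It is independent of $b$, and $nM$ is standard Wishart with $n-1-d$ degrees of freedom. Both $\|E\|$ and $\|b-\beta\|$ are $O_p(y)$. Lemma A2, with reference matrix $I$, shows that the estimator is unique with probability tending to one and that $\|\hat\beta-\beta\|=o_p(1)$.

Since $d=p$, we have $\hat\beta=P_Gb$, where the orthogonal matrix $(G,G_0)$ minimizes
$$\log\det(G^TMG)+\log\det\{G_0^T(M+bb^T)G_0\}$$
(Cook et al., 2010). Use subscripts 1 and 0 for blocks relative to $(G,G_0)$. Stationarity gives $(M_{00}+b_0b_0^T)M_{01}M_{11}^{-1}=M_{01}+b_0b_1^T$, or
$$E_{00}E_{01}-E_{01}E_{11}=b_0(b_1^TM_{11}-b_0^TE_{01}).$$
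All singular values of the last factor tend to one in probability. Hence $\|b_0\|$ and $\|P_G-P_b\|$ are $O_p(y^2)$.

Writing the left side in terms of projections and replacing $P_G$ by $P_b$ changes it by $O_p(d^{1/2}y^4)$ in Frobenius norm. Also $\|P_bEP_b\|=O_p\{(d/n)^{1/2}\}=o_p(y)$. Therefore
$$\|b_0\|_F=\|Q_bEQ_bEP_b\|_F+o_p(d^{1/2}y^2).$$

Condition on $b$, and denote blocks relative to its span by tildes. Write
$$\tilde M_{00}=S+\tilde M_{01}\tilde M_{11}^{-1}\tilde M_{10}.$$
The last term has spectral norm $O_p(y^2)$, and $\|\tilde M_{01}\|_F^2=dy^2\{1+o_p(1)\}$. The matrix $nS$ is standard Wishart with $n'=n-1-2d$ degrees of freedom, independently of $\tilde M_{01}$. For a fixed unit vector $v$, the variable $\|(S-I)v\|^2$ has the law of
$$(\chi^2_{n'}/n-1)^2+\chi^2_{n'}\chi^2_{r-d-1}/n^2,$$
with two independent chi-squared variables. Its ratio to $y^2$ tends to one in $L^1$. Applying this to the columns of $\tilde M_{01}$ gives $\|b_0\|_F^2=dy^4\{1+o_p(1)\}$.

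Put $w=Q_b\hat\beta$, taking $w=0$ if the estimator is not unique. Since $P_b\beta=b\{I+o_p(1)\}$ in spectral norm,
$$\mathrm{tr}\{\beta^T(\hat\beta-b)\}=-\|b_0\|_F^2\{1+o_p(1)\}+\mathrm{tr}(\beta^Tw).$$
Given $b$, the law of $w$ is invariant under orthogonal transformations of $\mathrm{span}(b)^\perp$. Given also $w^Tw$, the last term therefore has second moment at most
$$\|Q_b\beta\|^2\|w\|_F^2/(r-d)=O_p(dy^4/n).$$
It follows that $(n/d)^{1/2}\mathrm{tr}\{\beta^T(\hat\beta-b)\}\to-\theta$ in probability. Finally, $(n/d)^{1/2}\mathrm{tr}\{\beta^T(b-\beta)\}$ is standard normal. □

*Proof of Proposition 3.* A multivariate $t$ vector is a normal vector multiplied by an independent scale with tail index $\gamma$. The series form of the stable limit theorem (LePage et al., 1981) gives
$$n^{1-2/\gamma}S_0\to c_\gamma\sum_iT_i^{-2/\gamma}g_ig_i^T$$
in distribution. Here $c_\gamma>0$, the $T_i$ are unit Poisson arrival times, and the $g_i$ are independent nonsingular normal vectors.

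Conditioning on all variables except $g_1,\ldots,g_{r-d}$ shows that the limit has a density on the positive definite matrices. It therefore almost surely has no eigenvector in the proper subspace $\mathrm{span}(\Gamma_0^T\beta)$. Since $\tau$ is a continuous, scale-invariant function of $S_0$, we have $1/\tau=O_p(1)$ and $\kappa(\Sigma_n)=O_p(n^{1/\gamma-1/2})$.

The expansion in Theorem 1 thus holds with probability tending to one. At $\Sigma_n$, Proposition 1 gives $\Phi^TV\Phi\le D=O_p(n^{1-2/\gamma})$, so the linear term contributes $O_p(n^{-1/\gamma})$. By Theorem 1(ii), the remainder contributes $O_p(\|\Sigma_n\|^{1/2}\kappa/n)=O_p(n^{2/\gamma-2})$. For least squares the conditional variance is $\Phi^TV_{\rm sm}\Phi/(n-1)$, whose eigenvalues have exact order $n^{2/\gamma-2}$. □
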